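# The Exact Rank of the Global Optimality Certificate for State Aggregation of Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duan, Wang, Wen and Yuan aggregate the states of a $d$-state Markov chain through a convex program with a nonnegative atomic regularizer. Their main theorem certifies that a factorization is globally optimal, but does not determine how many columns the factorization needs. Carathéodory's theorem gives at most $d^2$, and completely positive matrices give examples with about $d^2/2$. We determine the worst case exactly. For every sufficiently large $d$, there is an open set of transition matrices for which, under weak regularization, the certificate holds with $d^2$ columns and with no fewer. For solutions of rank two, we lower the bound to $\lfloor (d+3)/2\rfloor$, which is also attained. With exact local solves, the adaptive rank algorithm reaches the certificate after finitely many rank updates.

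**AMS subject classifications.** 15A23, 65K05, 90C26

## 1. Introduction

A Markov chain on $d$ states has a soft aggregation into $s$ meta-states if its transition matrix factors as $UV^T$, where $U,V\in\mathbb R_+^{d\times s}$ and both $U$ and $V^T$ have unit row sums. The smallest such $s$ is the nonnegative rank. Duan, Wang, Wen and Yuan [7] replace it by the convex function

$$\Omega(X)=\min\Big\{\sum_j\|U_j\|\,\|V_j\| : X=UV^T,\ U,V\ge0\Big\}.$$

They solve the resulting problem in factorized form, adding and removing columns until a global optimality certificate holds.

The number of columns at that moment is both the size of the computation and the number of meta-states returned. It is small in the experiments of [7], but the only guarantee is $d^2$. This paper decides whether that guarantee can be improved.

### 1.1. Literature Review

The function $\Omega$ is the nonnegative nuclear norm of Fawzi and Parrilo [8], who derive its copositive dual and the equations satisfied by optimal factors. Haeffele and Vidal [11] study a general class of factorization regularizers. They prove the bound $d^2$ and analyze a meta-algorithm with a variable number of columns. The certificate for stochastic matrices is due to [7].

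The best earlier lower bounds known to us come from completely positive matrices. For such a matrix, $\Omega(X)=\operatorname{tr}X$, and the optimal factorizations are the symmetric ones up to scaling. The number of columns needed is therefore the cp-rank. Drew, Johnson and Loewy [6] obtain cp-rank $\lfloor d^2/4\rfloor$, and Jacot et al. [12] use this connection for regularized ReLU networks. Bomze, Schachinger and Ullrich [4] obtain $d^2/2+O(d^{3/2})$. No argument of this kind can exceed $d(d+1)/2$.

From [3, 4] we take the strategy of constructing a dual matrix with finitely many contact points whose outer products span a large space. Nonnegative quadratic polynomials on a cube that are determined by their zeros are familiar from the theory of cut polytopes [5]. Large negative entries are used to control the supports of nonnegative singular vectors in [10].

### 1.2. Scope of This Paper

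We make the certificate theorem of [7] quantitatively exact. Its worst-case rank is $d^2$ for all large $d$, and $\lfloor(d+3)/2\rfloor$ when the solution has rank two. We also record that an exact version of the algorithm terminates. This addresses, in that idealized setting, the convergence question raised in the conclusion of [7].

The main step is to construct a bilinear form with finitely many maximizers over nonnegative unit vectors, whose outer products span all $d\times d$ matrices. Some maximizing pairs have disjoint supports and supply the symmetric off-diagonal directions. The others overlap in one coordinate. They supply the diagonal directions, as well as the skew-symmetric directions that completely positive examples cannot reach.

### 1.3. Outline

Section 2 recalls the model and the certificate. Section 3 states the results, and Section 4 gives the construction. All proofs are in Appendix A.

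### 1.4. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $[\cdot]_+$ for the entrywise positive part, $\mathbf 1$ for an all-one vector and $\mathrm{Id}$ for an identity matrix. The $j$-th column of $U$ is $U_j$. The submatrix of $W$ with rows $I$ and columns $J$ is $W_{IJ}$.

## 2. Problem Setup

### 2.1. Convexified and Factorized Models

Let $\hat P$ be a stochastic matrix, $\Xi$ a positive diagonal matrix and $\lambda>0$. Put $g(X)=\frac12\|\Xi(\hat P-X)\|_F^2$. The convex problem is

$$\min\{g(X)+\lambda\Omega(X): X\ge0,\ X\mathbf 1=\mathbf 1\}.\tag{2.1}$$

It has a unique solution $\hat X$. The factorized model of rank $s$ is

$$\min\Big\{F(U,V)=g(UV^T)+\lambda\sum_{j=1}^s\|U_j\|\|V_j\| : U,V\in\mathbb R_+^{d\times s},\ U\mathbf 1=\mathbf 1,\ V^T\mathbf 1=\mathbf 1\Big\}.\tag{2.2}$$

### 2.2. Global Optimality Conditions

A feasible pair with no zero column is *stationary* if, for some $\mu\in\mathbb R^d$, the matrix $W=\lambda^{-1}(\mu\mathbf 1^T-\nabla g(UV^T))$ satisfies

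$$[WV_j]_+=\frac{\|V_j\|}{\|U_j\|}U_j,\qquad [W^TU_j]_+=\frac{\|U_j\|}{\|V_j\|}V_j\qquad(1\le j\le s).\tag{2.3}$$

It is *certified* if, in addition,

$$u^TWv\le\|u\|\|v\|\qquad\text{for all }u,v\ge0.\tag{2.4}$$

A factorization is *optimal* if it attains the minimum defining $\Omega$.

**Theorem 2.1** ([7, Theorem 3.3]). *A feasible pair with no zero column is certified if and only if $UV^T=\hat X$ and the factorization is optimal.*

**Definition 2.2.** For $X\ge0$, let $\kappa(X)$ be the least number of columns in an optimal factorization of $X$.

Rescaling the columns makes an optimal factorization of $\hat X$ feasible for (2.2). Hence $\kappa(\hat X)$ is the least rank of a certified pair. One always has $\kappa(X)\le d^2$ [11, Proposition 1].

## 3. The Rank of the Certificate

### 3.1. General Solutions

**Theorem 3.1 (Exact worst-case rank).** *There is $d_0$ such that, for every $d\ge d_0$, some nonempty relatively open set $\mathcal O$ of positive $d\times d$ stochastic matrices has the following properties.*

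1. *Every $X\in\mathcal O$ has $\kappa(X)=d^2$.*
2. *For every $\hat P\in\mathcal O$, every positive diagonal $\Xi$ and all sufficiently small $\lambda>0$, the least rank of a certified pair is $d^2$. For each $s<d^2$, the optimal value of (2.2) is strictly larger than that of (2.1).*

Thus the relaxation can require $d^2$ meta-states, although every chain has a trivial aggregation into $d$. The proof is in Appendix A.6.

### 3.2. Solutions of Rank Two

**Theorem 3.2.** *Every nonnegative $d\times d$ matrix of rank two satisfies $\kappa(X)\le\lfloor(d+3)/2\rfloor$. For each $d\ge3$, equality holds for some stochastic matrix of rank two.*

See Appendix A.7 for the proof.

### 3.3. The Adaptive Rank Algorithm

Consider the following exact version of the algorithm in [7].

1. Move to a stationary pair without increasing $F$ or $s$.
2. If the matrices $U_jV_j^T$ are linearly dependent, remove a column while preserving $F$, and return to step 1.
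3. If (2.4) holds, stop. Otherwise append a column so that $F$ strictly decreases, and return to step 1.

Steps 2 and 3 are possible by [7, Corollary 5.4 and Theorem 5.3], whose proofs use only (2.3). Step 1 is an assumption on the local solver.

**Proposition 3.3 (Finite termination).** *From any initial pair of rank $s_0$, this algorithm stops after finitely many steps at a certified pair of rank at most $d^2$. On the instances of Theorem 3.1(2), it stops at rank exactly $d^2$ and appends at least $d^2-s_0$ columns.*

The proof is in Appendix A.8.

## 4. Construction of the Dual Matrix

Suppose that $W$ satisfies (2.4). A *contact* is a pair of nonnegative unit vectors with $u^TWv=1$. We construct $W$ with finitely many contacts whose products $uv^T$ span $\mathbb R^{d\times d}$.

### 4.1. A Quadratic Polynomial on the Cube

Fix a sufficiently large integer $m\equiv5\pmod 6$, independent of $d$, and put

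$$m'=4m+3,\qquad c=mm',\qquad n=5m-2,\qquad \delta=\frac{2c}{m+5}.$$

Throughout, $d$ is large in terms of $m$. Split the indices into a large block $\mathcal B_0$ of size $n_0=d-5n$ and small blocks $\mathcal B_1,\dots,\mathcal B_n$ of size five. Let $\mathcal G$ be the group generated by permutations within blocks and permutations of the small blocks.

The integers $m'(2m+2)/3-1$ and $m'(5m+2)/3-1$ differ by the odd number $c$. Let $c'$ be the one for which $n_0+c'$ is odd. Then $c'\equiv1\pmod m$ and $c'\equiv-1\pmod{m'}$.

For a *configuration* $\sigma\in\{\pm\frac12\}^d$, define

$$x_b=\sum_{i\in\mathcal B_b}\sigma_i,\qquad S=\sum_{b=1}^nx_b,\qquad R=cx_0+c'S,\qquad G=\delta\sum_{b=1}^n\Big(x_b^2-\frac14\Big),$$

$$N(\sigma)=R^2-S^2+G.$$

**Lemma 4.1 (Zeros).** *The function $N$ is nonnegative. Up to $\mathcal G$ and $\sigma\mapsto-\sigma$, it has exactly four zeros.*

- *Three have $|x_b|=\frac12$ for all $b\ge1$, with $(2R,2S)$ equal to $(-m,m)$, $(-3m,3m)$ and $(m',m')$, respectively.*
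- *The fourth has $(2R,2S)=(2m+3,6m+3)$. Exactly $(m+5)/2$ small blocks have $x_b=\frac32$, and the others have $x_b=\frac12$.*

Call $(x_0,(\sigma_i)_{i\notin\mathcal B_0})$ the *reduced configuration*. The reduced zeros form a finite set that depends on $d$ only through its parity.

**Lemma 4.2 (Rigidity).** *The reduced zeros span $\mathbb R^{1+5n}$. Moreover, suppose that*

$$f=x_0\sum_i t_i\sigma_i+\sum_{i\ne j}A_{ij}\sigma_i\sigma_j+f_0$$

*vanishes at all zeros of $N$, where $A$ is symmetric and $i,j\notin\mathcal B_0$. Then all coefficients of $f$ vanish.*

A *$k$-edge* is a pair $\sigma^-,\sigma^+$ of configurations that differ only at $k$, with $\sigma_k^\pm=\pm\frac12$. Its *length* is $\sqrt{N(\sigma^-)}+\sqrt{N(\sigma^+)}$. Put $c_k^\circ=c$ for $k\in\mathcal B_0$ and $c_k^\circ=c'$ otherwise.

**Lemma 4.3 (Shortest edges).** *Up to a global sign change, the shortest $k$-edges are exactly those for which $\sigma^-$ has $(2R,2S)=(-5m,5m)$, one small block not containing $k$ has $x_b=\frac32$, and all other small blocks have $x_b=\frac12$. Their length is at most $c_k^\circ-2m$. On these edges, $N(\sigma^-)=2\delta$ and $N(\sigma^+)$ is of order $m^4$.*

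The important point is that no shortest edge touches a zero of $N$. This produces contacts with overlapping supports that are separate from those with disjoint supports.

### 4.2. From the Polynomial to a Matrix

Let $\theta=((c_i)_{i\notin\mathcal B_0},H,C)$, where $H$ is symmetric, has zero diagonal and is supported on the small blocks. Set $c_i=c$ on $\mathcal B_0$ and

$$N_\theta(\sigma)=\Big(\sum_ic_i\sigma_i\Big)^2+\sigma^TH\sigma-C.$$

Then $N=N_{\theta^\circ}$ for a suitable constant $C$, with $c_i=c_i^\circ$, with $H_{ij}=\delta-1$ for distinct indices in one small block, and with $H_{ij}=-1$ between different small blocks. For $\theta$ near $\theta^\circ$, put

$$T=\sum_ic_i,\qquad a=\Big(\frac{T^2+\mathbf 1^TH\mathbf 1}{4}-C\Big)^{-1/2},$$

$$p_i=\sqrt{ac_i},\qquad E_{ij}=\frac{H_{ij}}{2\sqrt{c_ic_j}},\qquad \Psi=pp^T+aE.$$

**Lemma 4.4 (Contacts).** *For all large $d$, there are $\mathcal G$-invariant $\theta=\theta^\circ+o(1)$ and $\alpha\in\mathbb R^d$ such that $W=\Psi-\operatorname{diag}(\alpha)$ satisfies (2.4). Its contacts are exactly the following.*

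1. *One contact for each zero $\sigma$ of $N$, with $\operatorname{supp}u=\{\sigma>0\}$ and $\operatorname{supp}v=\{\sigma<0\}$.*
2. *One contact for each $k$ and each shortest $k$-edge, with $\operatorname{supp}u=\{\sigma^+>0\}$ and $\operatorname{supp}v=\{\sigma^-<0\}$.*

**Lemma 4.5 (Spanning).** *For all large $d$, the products $uv^T$ of these contacts span $\mathbb R^{d\times d}$.*

The five lemmas are proved in Appendices A.1–A.5.

## 5. Conclusion

For all large $d$, the worst-case rank of the certificate of [7] is exactly $d^2$. Any smaller guarantee must use additional structure or allow a tolerance. Theorem 3.2 gives the sharp such guarantee for rank two. We have not computed $d_0$, and the exact worst case at a prescribed rank $r\ge3$ is not determined here.

## Appendix A. Proofs

In A.1–A.3, asymptotic notation refers to $m\to\infty$. In A.4–A.6, $m$ is fixed and $d\to\infty$ along one parity class. Constants there may depend on $m$, except that the constants in $O(1/m)$ and $O(a/m)$ are absolute.

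### A.1. Proof of Lemma 4.1

Both $2S$ and $2R$ are odd. By the congruences for $c'$, the numbers $h=(S-R)/m$ and $l=-(S+R)/m'$ are integers. They satisfy

$$2S=hm-lm',\qquad 2R=-hm-lm',\qquad N=chl+G,$$

and $h+l$ is odd. Conversely, take integers with $h+l$ odd and $|hm-lm'|\le5n$. The same congruences show that $2x_0=(2R-2c'S)/c$ is an integer with the parity of $n_0$. So the pair occurs when $d$ is large.

For a half-integer $x$, we have $x^2-\frac14\ge2x-1$, with equality only at $\frac12$ and $\frac32$. Hence

$$G\ge\delta\,[2|S|-n]_+.\tag{A.1}$$

For $2|S|\le n$, equality means that all small blocks have $|x_b|=\frac12$. For $2S>n$, it means that all have $x_b\in\{\frac12,\frac32\}$.

If $hl>0$, then $N\ge c$. If $hl=0$, then $N=G$, which can vanish exactly for $(h,l)=\pm(1,0),\pm(3,0),\pm(0,1)$. These give the first three zeros.

If $hl<0$, the bound $2|S|\le5n$ gives $|h|+4|l|\le24$. By (A.1),

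$$N/c\ge-|hl|+2(|h|+4|l|-5)-o(1)=6-(|h|-8)(|l|-2)-o(1).$$

The last product is at most $4$ unless $(|h|,|l|)=(2,1)$. Indeed, $|h|$ is even when $|l|=1$, and the product is at most $(16-4|l|)(|l|-2)\le4$ when $|l|\ge2$. Thus $N\ge c$ apart from this exception. For $(h,l)=(2,-1)$, inequality (A.1) reads $G\ge2c$, and equality gives the fourth zero. ∎

### A.2. Proof of Lemma 4.2

Exchanging two opposite signs in a small block preserves the zeros. So does exchanging two small blocks. The resulting differences span all reduced vectors with $x_0=S=0$. The first and third zeros are independent in the coordinates $(R,S)$, which proves the spanning claim.

Let $i,j$ lie in one small block. Every zero can be rearranged within that block so that $\sigma_i=-\sigma_j$. Exchanging these signs gives

$$(t_i-t_j)x_0+2\sum_{l\ne i,j}(A_{il}-A_{jl})\sigma_l=0.$$

Use the first zero to exchange a second, disjoint pair within a small block. This shows that $A_{il}-A_{jl}$ is constant on each small block with $i,j$ removed. The display is therefore a linear form in $(x_0,\dots,x_n)$. It vanishes at every zero, so its coefficients vanish. Consequently $f$ has the form

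$$f=x_0\sum_bt_bx_b+\sum_{b\ne b'}A_{bb'}x_bx_{b'}+\sum_b\mu_b\Big(x_b^2-\frac14\Big)+f_1.$$

Repeat the argument on the first three zeros, now exchanging blocks with opposite sums. The resulting linear form is in $(x_0,S)$, so it vanishes. Hence $t_b$ and $A_{bb'}$ do not depend on the blocks. Permuting the blocks of the fourth zero shows that $\mu_b$ is constant too. Thus

$$f=f_1+f_2RS+f_3S^2+f_4G.$$

The first two zeros give $f_1=0$ and $f_2=f_3$. The third gives $f_2=-f_3$. The fourth then gives $f_4=0$. ∎

### A.3. Proof of Lemma 4.3

The edges in the statement correspond to $(h,l)=(5,0)$ at $\sigma^-$. They have $N(\sigma^-)=2\delta$ and $N(\sigma^+)\le(c_k^\circ-5m/2)^2$. Their length is at most $c_k^\circ-5m/2+O(\sqrt m)$.

Take any shortest edge. Its two values of $R$ differ by $c_k^\circ$, which is of order $m^2$. Since $S=O(m)$, the endpoint with larger $|R|$ has $\sqrt N\ge|R|-O(1)$. The other endpoint therefore satisfies

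$$|R|-\sqrt N\ge5m/2-O(\sqrt m).$$

Also $|S|+n/2\le3n<2\delta$, so (A.1) yields

$$(|R|-\sqrt N)(|R|+\sqrt N)=S^2-G\le n^2/4.$$

It follows that $N=O(m)$ and $|S|\ge5m/2-O(\sqrt m)$ at this endpoint. Its value of $|R|$ is too large for $(h,l)=\pm(2,-1)$, so A.1 forces $hl=0$. Then $G=N=O(m)$, and (A.1) gives $|S|\le n/2+O(1)$. Hence $(h,l)=\pm(5,0)$.

After a sign change, this endpoint has $R=-5m/2$ and $S=5m/2$. It must be $\sigma^-$, since otherwise the length exceeds $c_k^\circ$. Now $R$ and $S$ are fixed at both endpoints. The length is therefore least exactly when (A.1) is an equality at both, which is the stated description. The remaining estimates follow directly. ∎

### A.4. Proof of Lemma 4.4

We have $a\to0$, $\|p\|^2=aT=2+O(a^2)$ and $\partial a/\partial\theta=O(a^2)$. The matrix $E$ has support of fixed size, and its absolute row sums are $O(1/m)$.

**Step 1: a determinant.** For disjoint sets $I,J$, put

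$$M=\begin{pmatrix}0&\Psi_{IJ}\\ \Psi_{JI}&0\end{pmatrix},\qquad \Gamma=\left(\mathrm{Id}-a\begin{pmatrix}0&E_{IJ}\\E_{JI}&0\end{pmatrix}\right)^{-1}.$$

Let $\pi_I=(p_I,0)$ and $\pi_J=(0,p_J)$. Then $\mathrm{Id}-M=\Gamma^{-1}-\pi_I\pi_J^T-\pi_J\pi_I^T$. Define

$$\beta_I=\pi_I^T\Gamma\pi_I,\quad \beta_J=\pi_J^T\Gamma\pi_J,\quad \zeta=\pi_I^T\Gamma\pi_J,\quad D(I,J)=(1-\zeta)^2-\beta_I\beta_J.$$

The determinant lemma gives $\det(\mathrm{Id}-M)=(1+O(a^2))D(I,J)$. Write $c(I)=\sum_{i\in I}c_i$ and $H(I,J)=\sum_{i\in I,j\in J}H_{ij}$. Expanding $\Gamma$ gives $\beta_I=ac(I)+O(a^3)$ and $\zeta=a^2H(I,J)/2+O(a^3)$. In particular, $D(I,J)>0$ implies $\zeta+\sqrt{\beta_I\beta_J}<1$, and hence $\mathrm{Id}-M\succ0$. Moreover,

$$D(I,J)=1-a^2c(I)c(J)-a^2H(I,J)+O(a^3).\tag{A.2}$$

For $I=\{\sigma>0\}$ and $J=\{\sigma<0\}$, write $D(\sigma)=D(I,J)$. The definition of $a$ turns (A.2) into

$$a^{-2}D(\sigma)=N_\theta(\sigma)+O(a).\tag{A.3}$$

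These estimates are uniform in the sets and in $\theta$ near $\theta^\circ$. The remainders come from Neumann series in matrices of fixed size, so their first derivatives in $\theta$ obey the same bounds.

**Step 2: choice of $\theta$.** The derivative of $N_\theta$ at $\theta^\circ$ in a direction $\dot\theta$ is

$$2R\sum_{i\notin\mathcal B_0}\dot c_i\sigma_i+\sigma^T\dot H\sigma-\dot C.$$

Suppose it vanishes at all zeros. Lemma 4.2 gives first $\dot c_i=0$, from the coefficients of $x_0\sigma_i$, and then $\dot H=0$ and $\dot C=0$.

There are four $\mathcal G$-invariant parameters: one value of $c_i$, two values of $H_{ij}$, and $C$. The map from these to the values of $N_\theta$ at the four zeros therefore has invertible Jacobian. By the $C^1$ convergence in (A.3) and the inverse function theorem, some invariant $\theta=\theta^\circ+o(1)$ makes $D$ vanish at the four zeros. By symmetry it vanishes at all zeros. Fix this $\theta$.

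By (A.3), $D(\sigma)>0$ at every other configuration. Indeed, bounded $x_0$ leaves finitely many reduced configurations, and $N_\theta\to\infty$ as $|x_0|\to\infty$. The same $C^1$ convergence gives, for arbitrary directions $\dot\theta$,

$$\dot D(\sigma)=0\text{ at all zeros of }N\quad\Longrightarrow\quad\dot\theta=0.\tag{A.4}$$

**Step 3: choice of $\alpha$.** A $k$-edge partitions the other indices into $I$ (positive signs) and $J$ (negative signs). Write $D=D(I,J)$, $N_\pm=N_\theta(\sigma^\pm)$ and $h_k=\sum_iH_{ik}$. Comparing (A.2) for $(I,J)$, $(I\cup k,J)$ and $(I,J\cup k)$ gives, uniformly,

$$D=ac_k+\tfrac12a^2\,(h_k-c_k^2+N_++N_-)+O(a^3).\tag{A.5}$$

Thus $D\ge ac_k/2$, and $K=(\mathrm{Id}-M)^{-1}$ is positive definite.

Consider $\|u\|^2+\|v\|^2-2u^TWv$ with $u$ supported in $I\cup k$ and $v$ supported in $J\cup k$. Put $\psi_I=(\Psi_{Ik},0)$ and $\psi_J=(0,\Psi_{Jk})$. Its unique minimizer over unrestricted $(u_I,v_J)$ is

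$$(u_I,v_J)=K(u_k\psi_J+v_k\psi_I),\tag{A.6}$$

and the minimum is

$$\nu_+u_k^2+\nu_-v_k^2+2(\alpha_k-\gamma)u_kv_k.\tag{A.7}$$

Here $\gamma=p_k^2+\psi_J^TK\psi_I$. The Schur complement formula gives $\nu_\pm=(1+O(a^2))D(\sigma^\pm)/D\ge0$. Define

$$\alpha_k=\max_{k\text{-edges}}\big(\gamma-\sqrt{\nu_+\nu_-}\big).\tag{A.8}$$

Then (A.7) is nonnegative for $u_k,v_k\ge0$.

We now locate the maximum. Direct multiplication gives

$$K\pi_I=\Gamma\big((1-\zeta)\pi_I+\beta_I\pi_J\big)/D,\tag{A.9}$$

and likewise with $I,J$ exchanged. In particular, $1+\pi_J^TK\pi_I=(1-\zeta)/D$. Write $\psi_I=p_k\pi_I+\varepsilon_I$, and similarly for $J$. The vectors $\varepsilon_I,\varepsilon_J$ are $O(a)$ and supported on the small blocks. The identity

$$K=\Gamma+K(\pi_I\pi_J^T+\pi_J\pi_I^T)\Gamma$$

shows that the entries of $K\varepsilon_I$ and $K\varepsilon_J$ are $O(a)$. Therefore

$$\gamma D=ac_k+\tfrac12a^2\big(\beta_JH(I,k)+\beta_IH(J,k)\big)+O(a^2D).$$

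This is $ac_k+O(a^2)$ uniformly. By (A.5), $\gamma<1$ once $|x_0|$ exceeds a constant. For bounded $x_0$, we have $\beta_I,\beta_J=1+O(a)$, and hence

$$\gamma-\sqrt{\nu_+\nu_-}=1+\frac{a}{2c_k^\circ}\big((c_k^\circ)^2-L^2\big)+o(a),$$

where $L$ is the length of the edge. So only shortest edges can attain (A.8). They all do, since they are equivalent under the stabilizer of $k$ and sign change. Lemma 4.3 also gives

$$\alpha_k\ge1+am/2.\tag{A.10}$$

**Step 4: the contacts.** Let $(u,v)$ maximize $u^TWv$ over nonnegative unit vectors, with value $\rho>0$. Since $\alpha_k\ge\|p\|^2/2$,

$$\rho\le\big\|pp^T-\tfrac12\|p\|^2\,\mathrm{Id}\big\|+a\|E\|=1+O(a/m).$$

On its own support, $(u,v)$ is a local maximizer of the Rayleigh quotient of $\left(\begin{smallmatrix}0&W\\W&0\end{smallmatrix}\right)$. Hence $\rho$ is the norm of the submatrix $W_{\operatorname{supp}u,\operatorname{supp}v}$.

If the supports shared two indices, a unit vector on those indices orthogonal to $p$ would give $\rho\ge\min_k\alpha_k-a\|E\|$. This contradicts (A.10). So they share at most one index, Step 3 applies, and $\rho\le1$.

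Contacts correspond to nonzero solutions of (A.6) at which (A.7) vanishes. If $u_kv_k=0$, this requires the corresponding endpoint to be a zero of $N$. If $u_kv_k>0$, it requires a shortest edge and

$$u_k/v_k=\sqrt{\nu_-/\nu_+}.\tag{A.11}$$

Both $\nu_\pm$ are positive on a shortest edge, so each case gives exactly one ray. Finally, by (A.9), the $i$-th entry of (A.6) is $(u_k+v_k)p_ip_k(1+o(1))/D>0$. Each ray therefore gives a contact with the stated supports. ∎

### A.5. Proof of Lemma 4.5

Suppose that $u^TAv=0$ at all contacts. Since $(v,u)$ is a contact whenever $(u,v)$ is, we may treat symmetric and skew-symmetric $A$ separately.

**Normalization.** For a contact, put $x=p^Tv$, $y=p^Tu$ and

$$\tilde u_i=\frac{u_i}{p_ix},\qquad \tilde v_i=\frac{v_i}{p_iy},\qquad w=\tilde u+\tilde v,\qquad z=\tilde u-\tilde v.$$

Since $x,y\le\|p\|$ and $xy\ge1-O(a)$, we have $1/3\le x/y\le3$. Contacts satisfy $u=[Wv]_+$ and $v=[Wu]_+$. These equations give first $\tilde u_i,\tilde v_i\le1+o(1)$. They then show that each nonzero entry outside the overlap is $1+O(a/m)$, and exactly $1$ on $\mathcal B_0$.

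At an overlap $k$, multiplying the two equations gives

$$(1-\tilde u_k+O(a/m))(1-\tilde v_k+O(a/m))=\alpha_k^2\tilde u_k\tilde v_k.$$

Thus $\omega:=1-w_k$ equals $(\alpha_k^2-1)\tilde u_k\tilde v_k+O(a/m)$. In particular, $w_k\to1$. By (A.11) and Lemma 4.3, $\tilde u_k\tilde v_k$ is of order $m^{-3/2}$. Together with (A.10), this gives an absolute $c_*>0$ with

$$\omega\ge c_*am^{-1/2},\qquad w_i=1+O(a/m)\quad(i\ne k).\tag{A.12}$$

We take $m$ large enough that $\omega$ dominates the terms $O(a/m)$ below. Put $\tilde A_{ij}=p_iA_{ij}p_j$, so that $\tilde u^T\tilde A\tilde v=0$.

**Symmetric $A$.** Use contacts of the first kind. Exchanging indices $i,j\in\mathcal B_0$ with opposite signs gives

$$\sum_{l\ne i,j}(\tilde A_{il}-\tilde A_{jl})z_l=0.$$

A second exchange shows that the coefficient is constant on $\mathcal B_0\setminus\{i,j\}$. The display is then a linear form in $(2x_0,(z_l)_{l\notin\mathcal B_0})$. These vectors converge to twice the reduced zeros, so they span for large $d$ by Lemma 4.2. Hence $\tilde A_{il}=\tilde A_{jl}$.

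The off-diagonal part of $A$ therefore lies in the space $\mathcal T$ of symmetric, zero-diagonal matrices invariant under permutations of $\mathcal B_0$. Its dimension is $1+5n+\binom{5n}2$, which is the number of parameters in $\theta$.

For each direction $\dot\theta$, the off-diagonal part of $\dot\Psi$ lies in $\mathcal T$. At a zero $\sigma$, the contact $(u,v)$ spans the kernel of $\mathrm{Id}-M$. By Jacobi's formula, $u^T\dot\Psi v=0$ implies $\dot D(\sigma)=0$. By (A.4), the linear map from $\dot\theta$ to $\mathcal T$ is injective, hence onto. Applying (A.4) to the preimage of the off-diagonal part of $A$ shows that this part is zero. Contacts of the second kind then give $A_{kk}=0$ for every $k$.

**Skew-symmetric $A$.** It suffices to show that the span $\mathcal L$ of the tensors $w\wedge z$ is $\Lambda^2\mathbb R^d$. This span is $\mathcal G$-invariant. Decompose

$$\mathbb R^d=\mathcal F_0\oplus\dots\oplus\mathcal F_n\oplus\mathcal H_1\oplus\mathcal H_0.$$

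Here $\mathcal F_b$ consists of the zero-sum vectors supported on $\mathcal B_b$. The space $\mathcal H_1$ consists of the zero-sum, blockwise constant vectors that vanish on $\mathcal B_0$. The plane $\mathcal H_0$ is spanned by the indicators of $\mathcal B_0$ and its complement.

We use a standard fact [9, Proposition 3.12]. For a symmetric group on at least five letters, the zero-sum representation $\mathcal F$ and $\Lambda^2\mathcal F$ are absolutely irreducible. They are nontrivial and have different dimensions. Suppose $w=w_{\mathcal F}+w'$ and $z=z_{\mathcal F}+z'$, with $w',z'$ fixed by the group. Isotypic projection and Burnside's theorem show that the span of the orbit of $w\wedge z$ contains $w'\wedge z'$, and also contains:

- (a) $\Lambda^2\mathcal F$, $\mathcal F\wedge w'$ and $\mathcal F\wedge z'$, if $w_{\mathcal F},z_{\mathcal F}$ are independent;
- (b) $\mathcal F\wedge(\tau z'-w')$, if $w_{\mathcal F}=\tau z_{\mathcal F}$ and $z_{\mathcal F}\ne0$.

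Fix a block $\mathcal B_e$. Take a contact with overlap $k\in\mathcal B_e$, oriented as in Lemma 4.3. Every block contains indices other than $k$ of both signs. The points $(w_i,z_i)$ for $i\in\mathcal B_e$ include

$$(1+O(a/m),\ \pm1+o(1))\qquad\text{and}\qquad(1-\omega,\ z_k).$$

They are not collinear, by (A.12). So (a) gives $\Lambda^2\mathcal F_e\subset\mathcal L$, and $w',z'$ belong to

$$\mathcal U_e=\{f\perp\mathcal F_e:\mathcal F_e\wedge f\subset\mathcal L\}.$$

We claim that $\mathcal U_e=\mathcal F_e^\perp$. This space is invariant under the stabilizer of $\mathcal B_e$. Applying transpositions to $z'$ shows that it contains $\mathcal F_b$ for $b\ne e$. Hence it contains the blockwise averages $\bar w,\bar z$. The vector $\bar z$ takes two values on the small blocks other than $\mathcal B_e$. So $\mathcal U_e$ contains all differences of indicators of those blocks. If $e=0$, this gives $\mathcal H_1\subset\mathcal U_e$.

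If $e\ge1$, choose another small block $\mathcal B_b$ with $x_b=\frac12$. By symmetry and uniqueness of the contact, $(w_i,z_i)$ takes two values there. Hence $w_{\mathcal F_b}=\tau z_{\mathcal F_b}$ with $\tau=O(a/m)$. Exchange the blocks $b,e$ and apply (b). Then $\mathcal U_e$ contains both $\tau\bar z-\bar w$ and its image under this exchange. Their difference is

$$\tfrac15\big(\omega+O(a/m)\big)(\mathbf 1_{\mathcal B_e}-\mathbf 1_{\mathcal B_b})\ne0.$$

Again $\mathcal H_1\subset\mathcal U_e$.

The averages of $w$ over $\mathcal B_0$ and its complement both tend to $1$. Those of $z$ are $o(1)$ and approximately $1/5$. So the $\mathcal H_0$-components of $w,z$ span $\mathcal H_0$, and the claim follows.

It remains to obtain $\Lambda^2(\mathcal H_1\oplus\mathcal H_0)$. Take $e\ge1$. Averaging within blocks gives $\bar w\wedge\bar z\in\mathcal L$. The sums of $(w_i,z_i)$ over the small blocks include

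$$(5+O(a/m),\,1+o(1)),\qquad(5+O(a/m),\,3+o(1)),\qquad(5-\omega+O(a/m),\,2+z_k+o(1)).$$

These are not collinear. Apply (a) to the permutations of the small blocks, with $\mathcal F=\mathcal H_1$. This gives $\Lambda^2\mathcal H_1$, $\mathcal H_1\wedge\mathcal H_0$ and $\Lambda^2\mathcal H_0$. Hence $\mathcal L=\Lambda^2\mathbb R^d$. ∎

### A.6. Proof of Theorem 3.1

Let $\mathcal C$ be the cone generated by the finitely many contact products $uv^T$. For $X\in\mathcal C$, inequality (2.4) gives $\Omega(X)=\langle W,X\rangle$. It also shows that every term of an optimal factorization of $X$ is a multiple of a contact product.

We first find a stochastic matrix in the interior of $\mathcal C$. A $\mathcal G$-invariant matrix has one row sum on $\mathcal B_0$ and another on the small blocks. Let $X_\pm$ be the $\mathcal G$-averages of the contact products for the fourth zero and its negative. By the normalization in A.5, the ratio of the second row sum to the first is

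$$\sqrt{c'/c}\,\Big(1\pm\frac{6m+3}{5n}\Big)+o(1).$$

As $m\to\infty$, the ratio $c'/c$ tends to $2/3$ or $5/3$, and $(6m+3)/(5n)\to6/25$. Since

$$\tfrac23\big(\tfrac{31}{25}\big)^2>1>\tfrac53\big(\tfrac{19}{25}\big)^2,$$

the ratio exceeds one for $X_+$ and is below one for $X_-$.

By Lemma 4.5, the sum of all contact products lies in the interior of $\mathcal C$. Adding a nonnegative multiple of $X_+$ or $X_-$ equalizes its two row sums. Rescaling gives a stochastic interior point.

Next, no hyperplane spanned by contact products contains $\{X:X\mathbf 1=\mathbf 1\}$. Otherwise its normal would be $\mu\mathbf 1^T$ with $\mu\ne0$. Each contact product in it would satisfy $\mu^Tu=0$, and such products span at most $d(d-1)<d^2-1$ dimensions.

Let $\mathcal O$ be the set of stochastic matrices in the interior of $\mathcal C$ that lie on none of these finitely many hyperplanes. It is nonempty and relatively open, and its members are positive. Any fewer than $d^2$ contact products lie in one of these hyperplanes. Hence $\kappa\ge d^2$ on $\mathcal O$. The general upper bound gives part 1.

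For part 2, put

$$X=\hat P-\lambda\,\Xi^{-2}\big(W-d^{-1}W\mathbf 1\mathbf 1^T\big).$$

For small $\lambda$, this lies in $\mathcal O$. With $\mu=\lambda W\mathbf 1/d$, we have $\mu\mathbf 1^T-\nabla g(X)=\lambda W\in\lambda\,\partial\Omega(X)$. Thus $X=\hat X$, and Theorem 2.1 gives the least certified rank.

The minimum in (2.2) is attained. If it equals that of (2.1), a minimizer is an optimal factorization of $\hat X$, and so $s\ge d^2$. ∎

### A.7. Proof of Theorem 3.2

**Reduction to a plane.** Ignore zero rows of $X$. In its row space, the rows generate a sector $Q$ of angle at most $\pi/2$. Orthogonal projection onto this plane maps $\mathbb R^d_+$ into the dual sector $Q^*\supset Q$. Choose a closed sector $Q'$ of angle in $(\pi/2,\pi)$ whose interior contains $Q^*\setminus\{0\}$.

Let $\Omega'(X)$ be the minimum of $\sum_j\|u_j\|\|y_j\|$ over decompositions $X=\sum_ju_jy_j^T$ with $u_j\ge0$ and $y_j\in Q'$. Projection gives $\Omega'(X)\le\Omega(X)$. Since $X$ is interior to the domain of $\Omega'$, there is a subgradient $W$, with rows $w_i$ in the plane. It satisfies $\|[Wy]_+\|\le\|y\|$ on $Q'$. A decomposition with $\|u_j\|=\|y_j\|$ is optimal exactly when $u_j=[Wy_j]_+$ for all $j$.

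Parametrize the rays of $Q'$ by an affine map $y(t)$, and let the interval $I$ correspond to $Q$. By Carathéodory's theorem and compactness, some optimal decomposition with nodes $t_1<\dots<t_L$ minimizes $t_L-t_1$. Necessarily $I\subset[t_1,t_L]$.

Suppose $t_1\notin I$; the case $t_L\notin I$ is symmetric. Each row in the support of $u_1$ then lies in the support of another $u_j$. Since $w_i^Ty(t)$ is affine, $\operatorname{supp}u_1\subset\operatorname{supp}u_2$.

If $L\ge3$, apply a small rotation to the first two columns of both factors, a standard device for completely positive matrices [1]. It moves $y_1$ toward $y_2$ and preserves feasibility, $X$ and $\sum_j(\|u_j\|^2+\|y_j\|^2)$. This shortens $[t_1,t_L]$, a contradiction. So $L=2$.

The feasible variation $(y_1,u_2)\mapsto(y_1+\epsilon y_2,u_2-\epsilon u_1)$ now gives $y_1^Ty_2\ge u_1^Tu_2\ge0$. As $Q'$ is obtuse, some $y_i$ is interior to it. The variation $(y_i,u_j)\mapsto(y_i-\epsilon y_j,u_j+\epsilon u_i)$, with $j\ne i$, gives the reverse inequality. So $U=[u_1,u_2]$ and $Y=[y_1,y_2]$ satisfy $U^TU=Y^TY$. Hence

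$$(XX^T)^{1/2}=UU^T\ge0,\qquad (X^TX)^{1/2}=YY^T.$$

If this case also occurs for $X^T$, then $YY^T\ge0$. All rows of $U$ and $Y$ are then planar vectors with pairwise nonnegative inner products. A common rotation makes them nonnegative, so $\kappa(X)=2$.

Otherwise, after transposing if necessary, $[t_1,t_L]=I$. Then all $y_j$ are nonnegative and $\Omega'(X)=\Omega(X)$.

**Counting nodes.** The function $\phi(t)=\|y(t)\|^2-\sum_i[w_i^Ty(t)]_+^2$ is $C^1$, piecewise quadratic and nonnegative near $I$. It vanishes at all nodes. Call a sign change of some $w_i^Ty(t)$ in the interior of $I$ a *knot*, counted with multiplicity.

There are at most $d-1$ knots. Indeed, stationarity gives $y_1=W^Tu_1$, so

$$0\le y_1^Ty_L=\sum_i[w_i^Ty_1]_+\,w_i^Ty_L.$$

This sum would be negative if every row changed sign inside $I$.

Let the zero set of $\phi$ in $I$ have $q$ components. Suppose the knots divide them into $k_1,\dots,k_q$ pieces, with $k_l=0$ for a point.

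- Each gap between components contains at least two knots, since $\phi''$ is positive near both ends and negative somewhere between.
- A knot inside a component has multiplicity at least two, since $\phi''$ does not jump there.
- Each endpoint of a nontrivial component is a knot, unless it is an endpoint of $I$.

Therefore $d-1\ge2(q-1)+2\sum_lk_l-2$.

An optimal decomposition is a finitely supported measure on this zero set against which $[Wy(t)]_+y(t)^T$ integrates to $X$. On each piece the integrand is quadratic. A positive measure on a piece can be replaced by one node and the right endpoint while preserving moments up to order two. To see this, let $\mu_0,\mu_1,\mu_2$ be the moments of the distance to that endpoint. If $\mu_1>0$, put mass $\mu_1^2/\mu_2\le\mu_0$ at distance $\mu_2/\mu_1$, and put the remaining mass at the endpoint.

Sweeping from left to right leaves at most $k_l+1$ nodes in component $l$. Hence $\kappa(X)\le\sum_l(k_l+1)\le(d+3)/2$.

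**Sharpness.** Let $q=\lfloor(d-1)/2\rfloor$. Choose $b_1<\dots<b_q$ in $(-d^{-1/2},d^{-1/2})$, symmetric about zero. Take a unit vector $e\perp\mathbf 1$ and put $u(t)=d^{-1/2}\mathbf 1+te$.

Let $\ell(t)\in\mathbb R^d$ consist of the $2q$ entries $\pm(t-b_j)/\sqrt q$ and $d-2q$ equal positive constants. Choose the constants so that $v(t)=[\ell(t)]_+$ has $\|v(t)\|^2=1+t^2$. Define $W^T$ to send $u(t)$ to $\ell(t)$ and to vanish on $\{\mathbf 1,e\}^\perp$.

For $u\ge0$, the quantity $\|[W^Tu]_+\|$ is the norm of the projection of $u$ onto $\operatorname{span}(\mathbf 1,e)$. So (2.4) holds, and the contacts are the normalized pairs $(u(t),v(t))$ with $u(t)\ge0$.

Take a symmetric measure $\eta$ in $(-d^{-1/2},d^{-1/2})$ with two nodes in each of the $q+1$ open intervals cut out by the $b_j$. The matrix $X=\int u(t)v(t)^T\,d\eta$ has rank two. Its row sums are equal because $\mathbf 1^Tv(t)$ is even, so we may scale it to be stochastic.

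The entries of $X$ determine the integral of every continuous piecewise quadratic function with breakpoints $b_j$. Testing with nonnegative functions supported on single intervals shows that every optimal factorization has a node in each open interval.

Suppose one had only these $q+1$ nodes $t_l$. Choose $\gamma_l>0$ so that the function equal to $\gamma_l(t-t_l)^2$ on the $l$-th interval is continuous. Its integral is zero for this factorization but positive for $\eta$, a contradiction. Hence $\kappa(X)\ge q+2=\lfloor(d+3)/2\rfloor$. ∎

### A.8. Proof of Proposition 3.3

Step 3 is reached only when the matrices $U_jV_j^T$ are independent, so $s\le d^2$ there.

For fixed $s$, the feasible set of (2.2) is a polytope. By (2.3), a stationary pair is a critical point of $F$ on the relative interior of the face containing it. On that set $U$ has no zero column, so $F$ is smooth and semialgebraic. Such a function has finitely many critical values, by the semialgebraic Sard theorem [2, Section 9.6].

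Thus only finitely many values of $F$ can occur at step 3, and successive visits have strictly decreasing values. Between visits, each compression lowers $s$. The algorithm therefore stops, necessarily at a certified pair. The last assertion follows from Theorem 3.1. ∎

## References

[1] A. Berman and N. Shaked-Monderer, *Completely Positive Matrices*, World Scientific, 2003.

[2] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[3] I. M. Bomze, W. Schachinger and R. Ullrich, *From seven to eleven: completely positive matrices with high cp-rank*, Linear Algebra Appl., 459 (2014), pp. 208–221.

[4] I. M. Bomze, W. Schachinger and R. Ullrich, *New lower bounds and asymptotics for the cp-rank*, SIAM J. Matrix Anal. Appl., 36 (2015), pp. 20–37.

[5] M. Deza and M. Laurent, *Geometry of Cuts and Metrics*, Springer, 1997.

[6] J. H. Drew, C. R. Johnson and R. Loewy, *Completely positive matrices associated with M-matrices*, Linear Multilinear Algebra, 37 (1994), pp. 303–310.

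[7] Y. Duan, M. Wang, Z. Wen and Y. Yuan, *Adaptive low-nonnegative-rank approximation for state aggregation of Markov chains*, arXiv:1810.06032, 2018.

[8] H. Fawzi and P. A. Parrilo, *Lower bounds on nonnegative rank via nonnegative nuclear norms*, arXiv:1210.6970.

[9] W. Fulton and J. Harris, *Representation Theory: A First Course*, Springer, 1991.

[10] N. Gillis and F. Glineur, *Nonnegative factorization and the maximum edge biclique problem*, arXiv:0810.4225.

[11] B. D. Haeffele and R. Vidal, *Structured low-rank matrix factorization: global optimality, algorithms, and applications*, arXiv:1708.07850.

[12] A. Jacot, E. Golikov, C. Hongler and F. Gabriel, *Feature learning in $L_2$-regularized DNNs: attraction/repulsion and sparsity*, NeurIPS, 2022; arXiv:2205.15809.
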